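# Sharp Conditions for Epi-Convergent Discretizations of Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

Pennanen (2005) proved that scenario tree discretizations of a multistage stochastic program epi-converge under conditions that include convexity and the approximability of feasible policies by almost surely continuous ones. We strengthen this theorem, for the same trees, in three ways.

First, we remove convexity. For lower semicontinuous costs with uniformly integrable negative parts, an approximation condition that allows discontinuous policies gives epi-convergence to the sequential weak\* relaxation of the objective.

Second, the tree-independent form of this condition is necessary and sufficient for epi-convergence along all admissible trees. This equivalence is proved for convex, lower semicontinuous costs that are bounded below, bounded decisions, and histories with only finitely many atoms, all isolated. Pennanen's condition is not necessary there.

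Third, the condition holds automatically for closed constraints definable in an o-minimal structure and continuous costs with a growth bound, for instance when the noise has a positive density on a box. No strict feasibility or recourse assumption is needed. For such noise on a cube, and bounded linear or mixed-integer programs with coefficients in a Denjoy–Carleman class, all admissible discretizations converge if and only if the class is quasianalytic.

*Key words:* multistage stochastic program; discretization; epi-convergence; o-minimal structure

*MSC subject classification:* 90C15, 49M25, 49J45, 03C64

---

## 1. Introduction

This paper studies when scenario tree approximations of a multistage decision problem converge to the problem itself. At stage $k=0,\dots,K$, a vector $\xi_k\in\mathbb R^{d_k}$ is revealed and a decision $x_k\in\mathbb R^{n_k}$ is taken. We allow $d_0=0$, which makes the first decision deterministic. Put $d=\sum_k d_k$ and $n=\sum_k n_k$. The path $\xi=(\xi_0,\dots,\xi_K)$ has law $P$ on a Borel set $\Xi\subset\mathbb R^d$. We write $\xi_{[k]}=(\xi_0,\dots,\xi_k)$ for the history, $\Xi_{[k]}$ for the set of histories, and $\mathcal F_k$ for the σ-field generated by $\xi_{[k]}$. The same bracket notation is used for decisions. Throughout, $|\cdot|$ is the maximum norm and $E=E^P$.

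A function $y$ on a subset of $\Xi$ is *nonanticipative* if $y_k(\xi)$ depends only on $\xi_{[k]}$. No measurability is implied. A function on $\Xi$ is *adapted* if its $k$th component is a.s. equal to an $\mathcal F_k$-measurable function for each $k$. Let $\mathcal N(P)$ consist of the adapted elements of $X(P)=L^\infty(\Xi,P;\mathbb R^n)$. Given a Borel function $f:\mathbb R^n\times\Xi\to(-\infty,+\infty]$, we consider

$$\underset{x\in\mathcal N(P)}{\text{minimize}}\quad Ef(x(\xi),\xi).\tag{$SP(P)$}$$

An expectation is $+\infty$ when the positive part is not integrable, and infinite values of $f$ represent constraints. Replacing $P$ by a finitely supported measure $P^\nu$ gives a finite-dimensional problem $(SP(P^\nu))$.

Pennanen [14, Theorem 3.2] proved that these problems epi-converge to $(SP(P))$ in the weak\* topology when the trees satisfy Assumption 2.1 below. He assumes that $E|\xi|<\infty$, that $f$ is lower semicontinuous (lsc) and convex in $x$, that $f$ has the lower compactness property of Ioffe [8], and that the following holds.

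**(C)** Every feasible $x$ is the weak\* limit of uniformly bounded, nonanticipative, a.s. continuous functions $y^\mu$ with
$$\limsup_\nu E^{P^\nu}f(y^\mu,\cdot)\le Ef(y^\mu,\cdot)\quad\text{for all }\mu,\qquad \limsup_\mu Ef(y^\mu,\cdot)\le Ef(x,\cdot).$$

Using results of Rockafellar and Wets [19, 20], he verifies (C) for a class of strictly feasible convex problems with inequality constraints, and he asks for other classes. Strict feasibility excludes equality constraints, and convexity excludes integer variables.

Our results are as follows.

- Theorem 3.1 contains Pennanen's theorem. It drops the moment condition and weakens both lower compactness and (C). When the approximating policies obey locally uniform bounds, it also identifies the epi-limit without convexity.
- Theorem 3.2 shows that the tree-independent form of the weakened condition is necessary and sufficient for epi-convergence along all admissible trees. Here $f$ is convex, lsc and bounded below, decisions are bounded, and the histories have finitely many atoms, all isolated. Example 3.1 shows that (C) is not necessary.
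- Theorem 4.2 answers Pennanen's question. The approximation condition is automatic when $f$ is the sum of a continuous function and an lsc function definable in an o-minimal structure. This requires a growth bound, a regularity assumption on $P$, and a condition on the trees that is necessary for this class and automatic when $P$ has a density. It covers all bounded mixed-integer linear programs whose data, including the recourse matrices, depend analytically on noise with a positive density on a cube.

Other consistency results assume regularity that such problems need not have. Pennanen [15] constructs epi-convergent discretizations of convex problems from integration quadratures. Heitsch et al. [6] prove stability of linear programs with fixed recourse matrices under relatively complete recourse. Bounds in the nested distance rest on Lipschitz-type continuity of the cost; see Pflug and Pichler [16, 17] and Backhoff-Veraguas et al. [2]. Keehan and Royset [11] allow nonconvex costs, but assume stagewise independence, feasibility at every state, and equi-semicontinuity of the approximate value functions. Tian and Royset [22] treat discontinuous one-stage problems by relaxing the approximating problem, whereas we leave $(SP(P^\nu))$ unchanged. Like [14], and unlike [2, 6, 16, 17], we give no rates.

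Section 2 places all the problems in one space. Section 3 proves the epi-convergence theorem and its converse. Section 4 treats definable data.

## 2. Reformulations

We use the embedding and the class of trees of [14], without requiring $\Xi$ to be a product set.

**Assumption 2.1.** *There are Borel functions $s^\nu:\Xi\to\operatorname{supp}P^\nu$ and $\psi^\nu:\Xi\to(0,\infty)$ such that $E^{P^\nu}g=E[\psi^\nu\, g\circ s^\nu]$ for every $g$, and*

- (A1) *$s^\nu$ is adapted;*
- (A2) *$s^\nu$ converges to the identity in probability;*
- (A3) *$\psi^\nu\to1$ in $L^\infty$.*

Such a sequence $(P^\nu,s^\nu,\psi^\nu)$ is called *admissible*. If $c$ is bounded and a.s. continuous, then (A2) and dominated convergence give $c\circ s^\nu\to c$ in $L^1$, and therefore $E^{P^\nu}c\to Ec$.

Let $F(x)=Ef(x,\cdot)$ on $\mathcal N(P)$ and $F=+\infty$ elsewhere in $X(P)$. If $x=z\circ s^\nu$ with $z$ nonanticipative on $\operatorname{supp}P^\nu$, let
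$$F^\nu(x)=E^{P^\nu}f(z,\cdot)=E[\psi^\nu f(x,s^\nu)],$$
and let $F^\nu(x)=+\infty$ otherwise. Minimizing $F^\nu$ is equivalent to solving $(SP(P^\nu))$, and $\operatorname{dom}F^\nu\subset\mathcal N(P)$ by (A1).

In place of convex combinations we will paste adapted functions together. Let $A_k\in\mathcal F_k$ be the set of $\xi$ for which $\xi_{[k]}$ is an atom of the law of the history. Then $A_0\supset\dots\supset A_K$.

**Lemma 2.1.** *Let $H:\Xi\to\mathbb R^m$ be integrable, and let $\lambda_1,\dots,\lambda_N\ge0$ sum to one. There is a Borel partition $S_1,\dots,S_N$ of $\Xi\setminus A_K$ such that*
$$E[H1_{S_i}]=\lambda_iE[H1_{\Xi\setminus A_K}]$$
*and the following holds. If $w^1,\dots,w^N$ are adapted and $w^i_k=w^1_k$ a.s. on $A_k$ for all $i,k$, then the function equal to $w^i$ on $S_i$ and to $w^1$ on $A_K$ is adapted.*

**Proof.** Put $A_{-1}=\Xi$. The vector measure $S\mapsto E[H1_S]$ is nonatomic on the $\mathcal F_k$-measurable subsets of $A_{k-1}\setminus A_k$. By Lyapunov's convexity theorem, this set splits into $\mathcal F_k$-measurable pieces $S_{k,i}$ carrying the fractions $\lambda_i$ of its vector measure. Let $S_i=\bigcup_kS_{k,i}$. Then $S_i\setminus A_k=\bigcup_{j\le k}S_{j,i}\in\mathcal F_k$. The $k$th component of the pasted function is $w^i_k$ on this set and is a.s. $w^1_k$ on $A_k$. □

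## 3. Epi-convergence

Unless another topology is named, convergence in $X(P)$ is weak\*. As in [14],
$$(\text{e-liminf}\,F^\nu)(x)=\inf_{x^\nu\to x}\liminf_\nu F^\nu(x^\nu),\qquad(\text{e-limsup}\,F^\nu)(x)=\inf_{x^\nu\to x}\limsup_\nu F^\nu(x^\nu),$$
and $\text{e-lim}\,F^\nu$ is their common value when they agree. The *relaxation* of $F$ is
$$\bar F(x)=\inf_{x^\mu\to x}\liminf_\mu F(x^\mu).$$
It satisfies $\bar F\le F$ and $\inf\bar F=\inf F$.

Convergent sequences in $X(P)$ are bounded. Each closed ball is compact and is metrized by
$$\rho(x,x')=\sum_{j\ge1}2^{-j}|E[v_j\cdot(x-x')]|\le E|x-x'|,$$
where the $v_j$ are the coordinate vectors multiplied by the indicators of a countable generating algebra. On a metric space, the upper epi-limit is lsc and its defining infimum is attained. On a compact metric space, epi-convergence implies convergence of infima. See Attouch [1] for these facts.

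For lsc $f$, the function $\ell_r(\xi)=\max_{|z|\le r}\max\{-f(z,\xi),0\}$ is finite and upper semicontinuous. We use two conditions.

**(L)** For every $r$, the family $\{\ell_r,\ \ell_r\circ s^1,\ \ell_r\circ s^2,\dots\}$ is uniformly integrable.

**(R)** For every $x\in\operatorname{dom}F$, there are uniformly bounded sequences of nonanticipative functions $y^\mu$ on $\Xi$ and of a.s. continuous functions $c^\mu\to x$ such that
$$\lim_\mu\limsup_\nu E^{P^\nu}|y^\mu-c^\mu|=0,\qquad\limsup_\mu\limsup_\nu E^{P^\nu}f(y^\mu,\cdot)\le F(x).$$

In (R), the $y^\mu$ need not be continuous and the $c^\mu$ need not be feasible. Condition (C) implies (R) with $c^\mu=y^\mu$. We say that (R) holds *locally uniformly* if, on each bounded subset of $\operatorname{dom}F$, the bound on the two sequences can be chosen independently of $x$.

The next lemma represents a limit of tree policies as a mixture of policies for $(SP(P))$. The use of Young measures with Lyapunov's theorem follows Balder [3]; for limits of adapted processes, see Lacker [12]. Let $U=[0,1]^{K+1}$, with Lebesgue measure.

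**Lemma 3.1.** *Let Assumption 2.1 and (L) hold, and let $f$ be lsc. Suppose that $x^\nu\to x$ and $\alpha=\liminf F^\nu(x^\nu)<\infty$. Then $\alpha$ is finite, and there are a subsequence, a cube $B$ containing the values of the $x^\nu$, and a Borel function $(u,\xi)\mapsto Y^u(\xi)\in B$ on $U\times\Xi$ such that:*

(a) *each $Y^u$ is adapted, and $Y_k^u=x_k$ on $A_k$;*

(b) *along the subsequence, $E\varphi(x^\nu,\cdot)\to\int_UE\varphi(Y^u,\cdot)\,du$ whenever $\varphi(z,\xi)$ is continuous in $z$, measurable in $\xi$, and $\max_{z\in B}|\varphi(z,\cdot)|$ is integrable;*

(c) *$f(Y^u(\xi),\xi)$ is integrable on $U\times\Xi$, and $\int_UF(Y^u)\,du\le\alpha$.*

**Proof.** Let $B=[-r,r]^n$ contain the values of the $x^\nu$. By (L) and (A3), $\alpha>-\infty$. Pass to a subsequence along which $F^\nu(x^\nu)$ is finite and tends to $\alpha$. The $x^\nu$, and hence $x$, are then adapted. By compactness of Young measures, there are a further subsequence and a probability kernel $\kappa_\xi$ on $B$ such that
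$$E\varphi(x^\nu,\cdot)\to\int\varphi\,dQ,\qquad Q(dz,d\xi)=\kappa_\xi(dz)P(d\xi),$$
for all $\varphi$ as in (b).

For continuous $\phi$, the function $\xi\mapsto\int\phi(z_{[k]})\kappa_\xi(dz)$ is a weak\* limit of $\mathcal F_k$-measurable functions. So the $z_{[k]}$-marginal of $\kappa_\xi$ is a.s. a Borel function of $\xi_{[k]}$. Disintegrating these marginals gives
$$\kappa_\xi(dz)=\prod_{k=0}^K\tau_k(dz_k\mid z_{[k-1]},\xi_{[k]})\quad\text{a.s.}$$
Each kernel $\tau_k$ is the image of Lebesgue measure on $[0,1]$ under a jointly Borel map $T_k(\cdot,z_{[k-1]},\xi_{[k]})$; see [9, Lemma 3.22]. Define recursively $Y^u_k=T_k(u_k,Y^u_{[k-1]},\xi_{[k]})$. Each $Y^u$ is adapted, and $(Y^u(\xi),\xi)$ has law $Q$. This proves (b).

On an atom of $\xi_{[k]}$, the functions $x_k^\nu$ are constant, and the constants converge to the value of $x_k$. Hence $z_k=x_k(\xi)$ holds $Q$-a.s. on $A_k$. Redefining $Y_k^u$ as $x_k$ on $A_k$ changes it only on a null set of $U\times\Xi$, and gives (a).

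For (c), fix $t>0$ and let
$$\varphi_j(z,\xi)=\min\Big\{j,\ \inf_{(z',\xi')\in B\times\Xi}\big[\max\{f(z',\xi'),-t\}+j|z-z'|+j|\xi-\xi'|\big]\Big\}.$$
These functions are bounded and Lipschitz, and they increase to $\max\{f,-t\}$ on $B\times\Xi$. By (A2) and (A3),
$$\int\varphi_j\,dQ=\lim_\nu E[\psi^\nu\varphi_j(x^\nu,s^\nu)]\le\alpha+2\sup_\nu E(\ell_r\circ s^\nu-t)_+.$$
Let $j\to\infty$ and then $t\to\infty$. Since $f\ge-\ell_r$ on $B\times\Xi$, condition (L) shows that $f$ is $Q$-integrable and that $\int f\,dQ\le\alpha$. □

We can now prove the main theorem.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

(1) *If $f$ is lsc and (L) holds, then $\text{e-liminf}\,F^\nu\ge\bar F$. If $f$ is also convex in $x$, then $\bar F=F$.*

(2) *If (R) holds, then $\text{e-limsup}\,F^\nu\le F$. If (R) holds locally uniformly, then $\text{e-limsup}\,F^\nu\le\bar F$.*

*In particular, let $f$ be lsc and let (L) and (R) hold. Then $\text{e-lim}\,F^\nu=F$ if $f$ is convex in $x$, and $\text{e-lim}\,F^\nu=\bar F$ without convexity if (R) holds locally uniformly.*

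**Proof.** (1) Let $x^\nu\to x$ with $\alpha=\liminf F^\nu(x^\nu)<\infty$, and take $Y$ from Lemma 3.1. Fix $j$ and put
$$H^u=\big(f(Y^u,\cdot),\ v_1\cdot Y^u,\dots,v_j\cdot Y^u\big).$$
This function is integrable on $U\times\Xi$. By the law of large numbers, there are $u_1,\dots,u_N\in U$ such that each $H^{u_i}$ is integrable and $N^{-1}\sum_iEH^{u_i}$ lies within $1/j$ of $\int_UEH^u\,du$.

Apply Lemma 2.1 to $(H^{u_1},\dots,H^{u_N})$ with equal weights, and paste the $Y^{u_i}$ into a function $w^j$. By Lemma 3.1(a), $w^j$ is adapted and all the $H^{u_i}$ agree on $A_K$. Therefore
$$\big(F(w^j),\ E[v_1\cdot w^j],\dots,E[v_j\cdot w^j]\big)=N^{-1}\sum_iEH^{u_i}.$$
Lemma 3.1(b) and (c) now give $|E[v_i\cdot(w^j-x)]|\le1/j$ for $i\le j$, and $F(w^j)\le\alpha+1/j$. The $w^j$ are uniformly bounded, so $w^j\to x$ and $\bar F(x)\le\alpha$.

If $f$ is convex in $x$, the sets $\{x: F(x)\le t,\ \|x\|_\infty\le r\}$ are convex. They are closed in $L^2$ by Fatou's lemma and the integrability of $\ell_r$. Hence they are weakly closed, and $\bar F=F$.

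(2) Let $x\in\operatorname{dom}F$, and let $R$ bound the sequences in (R). Let $G_R$ be the upper epi-limit of the restrictions of the $F^\nu$ to the ball of radius $R$. We have $F^\nu(y^\mu\circ s^\nu)=E^{P^\nu}f(y^\mu,\cdot)$. By (A3) and the $L^1$-convergence $c^\mu\circ s^\nu\to c^\mu$,
$$\limsup_\nu\rho(y^\mu\circ s^\nu,x)\le\limsup_\nu E^{P^\nu}|y^\mu-c^\mu|+\rho(c^\mu,x).$$
The right side tends to zero as $\mu\to\infty$. Letting $\mu=\mu(\nu)$ tend to infinity slowly enough gives $G_R(x)\le F(x)$, which proves the first claim.

Now let (R) hold locally uniformly, and let $x^j\to x$ with $x^j\in\operatorname{dom}F$. One radius $R$ serves all the $x^j$. Since $G_R$ is lsc,
$$(\text{e-limsup}\,F^\nu)(x)\le G_R(x)\le\liminf_jG_R(x^j)\le\liminf_jF(x^j).\qquad\square$$

**Remark 3.1.** To see that Theorem 3.1 contains [14, Theorem 3.2], it remains to derive (L) from lower compactness for lsc $f$. Lower compactness requires the negative parts of $f(x^j,\sigma^j)$ to be uniformly integrable whenever $x^j$ converges in $X(P)$, $\sigma^j$ converges in probability, and $\sup_jEf(x^j,\sigma^j)<\infty$.

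We may assume that $f(\bar z,\bar\xi)<\infty$ at some point. Let $z(\xi)$ be a measurable minimizer of $f(\cdot,\xi)$ over $[-r,r]^n$. For $\sigma:\Xi\to\Xi$ and $t\ge0$, consider the pair equal to $(z\circ\sigma,\sigma)$ on $\{\ell_r\circ\sigma>t\}$ and to $(\bar z,\bar\xi)$ elsewhere. Its expected cost is at most $|f(\bar z,\bar\xi)|$. Taking for $\sigma$ the identity, with $t=0$, shows that $\ell_r$ is integrable.

If (L) failed, there would be $\nu_j\to\infty$ such that the integrals of $\ell_r\circ s^{\nu_j}$ over $\{\ell_r\circ s^{\nu_j}>j\}$ stay away from zero. The probabilities of these sets tend to zero, by (A2) and upper semicontinuity. The pairs with $\sigma=s^{\nu_j}$ and $t=j$ would then converge to $(\bar z,\bar\xi)$ and violate lower compactness.

Relaxation does not affect the conclusions about optimal values and first-stage decisions.

**Corollary 3.1.** *Let Assumption 2.1, (L) and (R) hold, with $f$ lsc but not necessarily convex. Suppose that $\operatorname{dom}F\ne\emptyset$ and that $z^\nu$ are uniformly bounded $\epsilon^\nu$-optimal solutions of $(SP(P^\nu))$, where $\epsilon^\nu\to0$. Then:*

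(a) *$(SP(P))$ has a solution, and $\inf F^\nu\to\inf F$;*

(b) *if $\Xi_{[0]}$ is a singleton, every cluster point of $z_0^\nu$ is the first component of a solution;*

(c) *if the solution is unique, $z^\nu\circ s^\nu$ converges to it in $L^p$ for every $p<\infty$.*

*If instead $\operatorname{dom}F=\emptyset$ and the sets $\operatorname{dom}f(\cdot,\xi)$ are uniformly bounded, then $\inf F^\nu\to+\infty$.*

**Proof.** Put $x^\nu=z^\nu\circ s^\nu$. Theorem 3.1(2) gives $\limsup F^\nu(x^\nu)\le\inf F$. Every subsequence has a weak\* convergent subsequence, and along it Lemma 3.1 yields
$$\inf F\le\int_UF(Y^u)\,du\le\liminf F^\nu(x^\nu)\le\inf F.$$
So the values converge and almost every $Y^u$ is optimal. Part (b) follows from Lemma 3.1(a), because $A_0=\Xi$. Part (c) follows from Lemma 3.1(b) with $\varphi(z,\xi)=|z-\bar x(\xi)|^p$, where $\bar x$ is the solution. In the last case, a subsequence with optimal values bounded above would give a feasible policy by Lemma 3.1(c). □

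We turn to necessity. For an arbitrary function $g:\Xi\to(-\infty,+\infty]$, put
$$\overline Eg=\sup\ \limsup_\nu E^{P^\nu}g,$$
with the supremum taken over all admissible sequences. Recall that *Mosco convergence* in $L^2$ means that the lower epi-limit inequality holds for weakly convergent sequences and the upper one is attained by norm convergent sequences. We extend $F$ and $F^\nu$ to $L^2$ by $+\infty$.

**Theorem 3.2.** *Let $f$ be lsc, bounded below and convex in $x$, with all the sets $\operatorname{dom}f(\cdot,\xi)$ contained in a cube $B$. Assume that each $\xi_{[k]}$ has only finitely many atoms, all isolated in $\Xi_{[k]}$. The following are equivalent.*

(a) *$\text{e-lim}\,F^\nu=F$ for every admissible sequence.*

(b) *$F^\nu$ Mosco-converges to $F$ in $L^2$ for every admissible sequence.*

(c) *For every $x\in\operatorname{dom}F$ and $\epsilon>0$, there are a nonanticipative $y:\Xi\to B$ and a continuous $c:\Xi\to B$ with*
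$$E|c-x|\le\epsilon,\qquad\overline E|y-c|\le\epsilon,\qquad\overline Ef(y,\cdot)\le F(x)+\epsilon.$$

The assumption on atoms holds, for example, when $\Xi_{[0]}$ is a singleton and $\xi_1$ is nonatomic. The point of (c) is that a single policy serves all sufficiently fine trees. The proof uses the principle that extremality turns weak convergence into strong convergence (Visintin [26]), followed by a minimax argument in the manner of Fan [5].

**Proof.** Condition (c) implies (R) for every admissible sequence, so it implies (a) by Theorem 3.1. For the other implications we may assume that $\operatorname{dom}F\neq\emptyset$.

*(a) implies (b).* Fix an admissible sequence. On $B$-valued functions, the weak\* topology is the weak topology of $L^2$. It therefore suffices to show that the upper epi-limit $G$ of $F^\nu$ in the norm of $L^2$ equals $F$. Both functions are convex and lsc, and $G\ge F$.

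The conjugate $F^*$ is finite and Lipschitz on the separable space $L^2$. By Mazur's theorem [18, Theorem 1.20], it is Gâteaux differentiable on a dense set. For $v$ in this set, $F-\langle v,\cdot\rangle$ has a unique minimizer $x$. By (a), there are $x^\nu\to x$ with $\limsup F^\nu(x^\nu)\le F(x)$. Lemma 3.1, applied to any subsequence, gives
$$\int_U\big[F(Y^u)-\langle v,Y^u\rangle\big]\,du\le F(x)-\langle v,x\rangle.$$
Thus $Y^u=x$ for almost every $u$, and Lemma 3.1(b) gives norm convergence along a further subsequence. Hence $x^\nu\to x$ in norm and $G(x)=F(x)$.

It follows that $G^*\ge F^*$ on a dense set. Both conjugates are Lipschitz, so the inequality holds everywhere, and $G=G^{**}\le F^{**}=F$.

*(b) implies (c).* For $0<\delta<1$, let $\mathcal Q_\delta$ be the set of probability measures $Q=E[\psi1_{\{s\in\cdot\}}]$, where $s:\Xi\to\Xi$ is adapted and finitely valued and
$$|\psi-1|\le\delta,\qquad E\min\{|s(\xi)-\xi|,1\}\le\delta.$$
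Every admissible sequence eventually lies in $\mathcal Q_\delta$. Conversely, elements of $\mathcal Q_{\delta_\nu}$ with $\delta_\nu\to0$ form an admissible sequence.

We claim that $\mathcal Q_\delta$ is convex for small $\delta$. The function $s_{[k]}$ is a.s. constant on each atom of $\xi_{[k]}$. As the atoms are isolated and finite in number, small $\delta$ forces $s_{[k]}=\xi_{[k]}$ a.s. on $A_k$. Let $(s^i,\psi^i)$ represent $Q_i\in\mathcal Q_\delta$, and let $\lambda_i$ be convex weights. Apply Lemma 2.1 to the finitely many functions $\min\{|s^i-\xi|,1\}$ and $\psi^i1_{\{s^i=\eta\}}$, $\eta\in\operatorname{supp}Q_i$. The pair equal to $(s^i,\psi^i)$ on $S_i$ and to $(s^1,\sum_i\lambda_i\psi^i)$ on $A_K$ meets the requirements above and represents $\sum_i\lambda_iQ_i$. This proves the claim.

Fix $x\in\operatorname{dom}F$ and $\epsilon>0$. Put $L=(F(x)+3\epsilon-\inf f)/\epsilon\ge3$, and choose a continuous $c:\Xi\to B$ with $LE|c-x|\le\epsilon$. Let $\mathcal Y$ be the set of all nonanticipative functions $\Xi\to B$. It is convex, and it is compact under pointwise convergence. The function
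$$J(y,Q)=E^Q\big[f(y,\cdot)+L|y-c|\big]$$
is bounded below, convex and lsc in $y$, and affine in $Q$.

Every $B$-valued nonanticipative function on a tree extends to an element of $\mathcal Y$. So (b) gives $\limsup_\nu\min_{\mathcal Y}J(\cdot,P^\nu)\le F(x)+\epsilon$ for every admissible sequence. Consequently there is $\delta$ such that $\mathcal Q_\delta$ is convex and
$$\min_{\mathcal Y}J(\cdot,Q)\le F(x)+2\epsilon\qquad\text{for all }Q\in\mathcal Q_\delta.\tag{1}$$

Suppose that the closed sets $\{y\in\mathcal Y:J(y,Q)\le F(x)+3\epsilon\}$, $Q\in\mathcal Q_\delta$, have empty intersection. By compactness, finitely many of them, given by $Q_1,\dots,Q_N$, already do. Let $\mathcal Y'$ be the convex set on which all the $J(\cdot,Q_i)$ are finite. Separation in $\mathbb R^N$ gives convex weights with
$$\sum_i\lambda_iJ(y,Q_i)\ge F(x)+3\epsilon\qquad\text{for }y\in\mathcal Y'.$$
If $\mathcal Y'$ is empty, any weights will do. Since $J$ is bounded below, we can move $\lambda$ slightly toward equal weights, making every $\lambda_i$ positive while keeping the lower bound $F(x)+5\epsilon/2$. That bound then holds on all of $\mathcal Y$. This contradicts (1) for $Q=\sum_i\lambda_iQ_i$.

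Thus some $y$ satisfies $J(y,Q)\le F(x)+3\epsilon$ for all $Q\in\mathcal Q_\delta$. Then $\overline Ef(y,\cdot)\le F(x)+3\epsilon$, and $\overline E|y-c|\le\epsilon$ by the choice of $L$. □

For independent noise, $\overline E$ can be computed without reference to trees: it is an *iterated* upper Darboux integral. Let $\Xi=\Xi_0\times\dots\times\Xi_K$ and $P=P_0\times\dots\times P_K$. Given a finite partition of $\Xi_k$ into nonempty Borel sets $S$ with $P_k$-null relative boundary, put
$$(\mathcal U_kg)(\xi_{[k-1]})=\sum_SP_k(S)\sup_{\eta\in S}g(\xi_{[k-1]},\eta).$$

**Lemma 3.2.** *In this product case, $\overline Eg=\inf\,\mathcal U_0\cdots\mathcal U_Kg$ for every bounded $g$, where the infimum is over all such partitions.*

**Proof.** Fix partitions, and put $g_K=g$ and $g_{k-1}=\mathcal U_kg_k$. Along an admissible sequence, $s_k^\nu$ and $\xi_k$ lie in the same cell with probability tending to one. Since $\xi_k$ is independent of $s^\nu_{[k-1]}$,
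$$Eg_k(s^\nu_{[k]})\le Eg_{k-1}(s^\nu_{[k-1]})+o(1).$$
With (A3), this gives $\overline Eg\le g_{-1}$.

Conversely, choose partitions in which the cells of diameter above $\delta$ have total mass at most $\delta$. Recursively, let $s_k$ be a $\delta$-maximizer of $g_k(s_{[k-1]},\cdot)$ on the cell containing $\xi_k$, chosen to depend only on that cell and $s_{[k-1]}$. Then $Eg(s)\ge g_{-1}-(K+1)\delta$. With $\psi=1$ and $\delta\to0$, these trees form an admissible sequence. □

The difference between iterated and joint Darboux sums is what makes (C) unnecessary.

**Example 3.1.** Let $K=1$ and let $P$ be uniform on $[0,1]^2$. Let $C$ be the Smith–Volterra–Cantor set, of measure $1/2$, and let $I_m$ be the union of the open intervals removed at step $m$ of its construction. Enumerate the rationals in $[0,1]$ as $q_m$, and put
$$V_\mu=\bigcup_{m\le\mu}I_m\times\{t\in[0,1]:|t-q_m|<1/m\},\qquad V=\bigcup_\mu V_\mu.$$
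Let $f(x,\xi)=x_1$ if $x_0=0$ and $1_V(\xi)\le x_1\le1$, and let $f=+\infty$ otherwise. Since $V$ is open, the standing hypotheses of Theorem 3.2 hold.

The closure of $V$ contains $C\times[0,1]$. Any a.s. continuous feasible $y$ therefore has $y_1=1$ a.e. on that set, and $F(y)\ge\inf F+1/2$. So (C) fails for every sequence of trees.

Given $x\in\operatorname{dom}F$, take continuous $b^\mu:\Xi\to[0,1]$ converging to $x_1$ in $L^1$, and put
$$y^\mu=(0,\max\{b^\mu,1_V\}),\qquad c^\mu=(0,\max\{b^\mu,1_{V_\mu}\}).$$
The $c^\mu$ are a.s. continuous and converge to $x$. For fixed $\xi_0$, the section of $V\setminus V_\mu$ is empty or an interval shorter than $2/\mu$. Lemma 3.2, with $\mu$ equal cells for $\xi_1$, gives $\overline E|y^\mu-c^\mu|\le3/\mu$. Also $f(y^\mu,\cdot)\le c_1^\mu+|y^\mu-c^\mu|$. Hence (R) holds, and every admissible sequence epi-converges.

## 4. Definable data and definable recourse

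Fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\mathbb R^m$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. The semialgebraic sets form one example. A larger one contains the exponential function and all analytic functions restricted to compact boxes [24].

We use the following facts; see van den Dries [23, Chapters 3–6].

- Definable sets are Boolean combinations of closed definable sets, and their boundaries are Lebesgue null.
- A set-valued map with definable graph and nonempty values has a definable selection.
- The sections of a definable set form a Vapnik–Chervonenkis class (Laskowski [13]).

Definability was used in dynamic programming with finitely many states by Bolte et al. [4]. With continuous noise, the difficulty is that integration does not preserve definability. We avoid it by an idea that Karpinski and Macintyre [10] used to approximate volumes.

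**Lemma 4.1.** *Let $g:T\times\mathbb R^q\to\mathbb R$ be bounded and definable, and let $\gamma$ be a Borel probability measure on $\mathbb R^q$. Then $t\mapsto\int g(t,\eta)\gamma(d\eta)$ is a uniform limit of bounded definable functions.*

**Proof.** Assume $0\le g\le1$. The sets $\{\eta:g(t,\eta)>a\}$ form a Vapnik–Chervonenkis class with a Borel parametrization. Empirical measures converge uniformly on such classes [25]. So for each $\epsilon>0$ there are points $\eta_1,\dots,\eta_N$ whose empirical measure is within $\epsilon$ of $\gamma$ on all these sets. Integration over $a\in[0,1]$ shows that the definable function $N^{-1}\sum_ig(t,\eta_i)$ is within $\epsilon$ of the integral for every $t$. □

Put $\Lambda_k(\xi_{[k-1]})=\{\eta:(\xi_{[k-1]},\eta)\in\Xi_{[k]}\}$, with $\Lambda_0=\Xi_{[0]}$.

**Assumption 4.1.**

(i) *$\Xi$ is definable, and $P$ is absolutely continuous with respect to a product $\gamma=\gamma_0\times\dots\times\gamma_K$ of Borel probability measures on the spaces $\mathbb R^{d_k}$.*

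(ii) *Each $\Lambda_k$ is inner semicontinuous on $\Xi_{[k-1]}$. Almost surely, the conditional law of $\xi_k$ given $\xi_{[k-1]}$ charges every nonempty relatively open subset of $\Lambda_k(\xi_{[k-1]})$.*

Part (ii) is a one-step version of the laminary condition of Rockafellar and Wets [19]. The assumption holds if $\Xi$ is a product of definable sets $\Xi_k$ and $P$ has a strictly positive density with respect to a product of measures with full support in the $\Xi_k$. The density need not be bounded, continuous or definable.

**Theorem 4.1.** *Let Assumption 4.1 hold, let $B=[-r,r]^n$, and let $D$ be a definable, relatively closed subset of $B\times\Xi$. Suppose that $x\in\mathcal N(P)$ and $(x(\xi),\xi)\in D$ a.s. Then $x$ is an $L^1$-limit of definable nonanticipative functions $y$ satisfying $(y(\xi),\xi)\in D$ for every $\xi\in\Xi$.*

**Proof.** *Step 1: induced constraints.* Put $D_K=D$ and define backwards
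$$C_k=\{(z_{[k-1]},\xi_{[k]}):(z_{[k]},\xi_{[k]})\in D_k\text{ for some }z_k\},$$
$$D_{k-1}=\{(z_{[k-1]},\xi_{[k-1]})\in B_{[k-1]}\times\Xi_{[k-1]}:(z_{[k-1]},\xi_{[k-1]},\eta)\in C_k\text{ for all }\eta\in\Lambda_k(\xi_{[k-1]})\}.$$
These sets are definable. By induction they are relatively closed: $C_k$ by compactness of $B$, and $D_{k-1}$ by inner semicontinuity of $\Lambda_k$.

We claim that $(x_{[k]}(\xi),\xi_{[k]})\in D_k$ a.s. for every $k$. This holds for $k=K$. If it holds for $k$, then for almost every $\xi_{[k-1]}$ the section of $C_k$ at $(x_{[k-1]}(\xi),\xi_{[k-1]})$ has conditional probability one. The section is relatively closed in $\Lambda_k(\xi_{[k-1]})$, so by (ii) it is the whole set. This proves the claim for $k-1$. At $k=0$, the same argument gives $C_0=\Xi_{[0]}$.

*Step 2: strategies.* For $z_{[k-1]}\in B_{[k-1]}$ and any $\xi_{[k]}\in\mathbb R^{d_0+\dots+d_k}$, let $\Gamma_k(z_{[k-1]},\xi_{[k]})$ be the set $\{z_k:(z_{[k]},\xi_{[k]})\in D_k\}$ if this is nonempty, and $[-r,r]^{n_k}$ otherwise. A *strategy* is a family of Borel functions $w_k(\xi_{[k]})$ with $w_k\in\Gamma_k(w_{[k-1]},\xi_{[k]})$ everywhere. Forward induction from $C_0=\Xi_{[0]}$ shows that every strategy satisfies $(w(\xi),\xi)\in D$ for all $\xi\in\Xi$.

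Choose Borel versions $x_k(\xi_{[k]})$. Recursively, let $\tilde x_k$ equal $x_k$ where $x_k\in\Gamma_k(\tilde x_{[k-1]},\xi_{[k]})$, and let it be given by a definable selection of $\Gamma_k$ elsewhere. Then $\tilde x$ is a strategy, and $\tilde x=x$ a.s. by Step 1.

*Step 3: approximate dynamic programming.* Fix $\epsilon>0$ and let $p=dP/d\gamma$. Choose step functions $q\ge0$ and $c$ on $\mathbb R^d$, built from finitely many boxes, such that $c$ takes values in $B$ and
$$\int|p-q|\,d\gamma\le\epsilon,\qquad E|x-c|\le\epsilon.$$
Put $g_K(z,\xi)=q(\xi)|z-c(\xi)|$ for $z\in B$. Given a bounded definable $g_k$, the function
$$b_k(z_{[k-1]},\xi_{[k]})=\inf\{g_k(z_{[k]},\xi_{[k]}):z_k\in\Gamma_k(z_{[k-1]},\xi_{[k]})\}$$
is bounded and definable. Lemma 4.1 provides a bounded definable $g_{k-1}$ that is everywhere within $\epsilon$ of $\int b_k\,d\gamma_k$. The last function, $g_{-1}$, is a constant.

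Select $\epsilon$-minimizers in these infima definably, and compose them forwards. The result is a definable strategy $y$. By Fubini's theorem,
$$\int g_k(y_{[k]},\xi_{[k]})\,d\gamma\le\int g_{k-1}(y_{[k-1]},\xi_{[k-1]})\,d\gamma+2\epsilon,$$
$$\int g_k(\tilde x_{[k]},\xi_{[k]})\,d\gamma\ge\int g_{k-1}(\tilde x_{[k-1]},\xi_{[k-1]})\,d\gamma-\epsilon.$$
Summing over $k$ gives $\int q|y-c|\,d\gamma\le\int q|\tilde x-c|\,d\gamma+3(K+1)\epsilon$. Replacing $q$ by $p$ changes each integral by at most $2r\epsilon$. Hence $E|y-x|\le(4r+3K+5)\epsilon$. □

Call $f$ *tame* if $f=g+h$ on $\mathbb R^n\times\Xi$, where $g$ is real-valued and continuous, and $h$ is lsc with definable epigraph and values in $(-\infty,+\infty]$. The term $h$ can represent equalities, inequalities, bounded integer variables and fixed charges. We use the following growth condition.

**(G)** For every $r$, there is a continuous $\Phi_r:\Xi\to[0,\infty)$ with $E^{P^\nu}\Phi_r\to E\Phi_r<\infty$, such that $|f(z,\xi)|\le\Phi_r(\xi)$ whenever $|z|\le r$ and $f(z,\xi)<\infty$.

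Condition (G) is automatic if $\Xi$ is compact and $h$ takes only the values $0$ and $+\infty$.

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, the following are equivalent.*

(a) *$P^\nu(A)\to P(A)$ for every relatively closed definable $A\subset\Xi$.*

(b) *$\text{e-lim}\,F^\nu=\bar F$ for every tame $f$ satisfying (G).*

*Under (a), every such $f$ satisfies (L) and, locally uniformly, (R), so Corollary 3.1 is available. Condition (a) always holds if $P$ has a Lebesgue density.*

**Proof.** If $P$ has a density, indicators of definable sets are a.s. continuous, which gives (a).

Assume (a). We first show that
$$\varphi\circ s^\nu\to\varphi\ \text{ in probability for every definable }\varphi:\Xi\to\mathbb R^m.\tag{2}$$
Let $A$ be relatively closed and definable. By (A2), $P(s^\nu\in A,\ \xi\notin A)\to0$. By (a) and (A3), $P(s^\nu\in A)\to P(A)$. Thus (2) holds for $1_A$. The sets with this property form an algebra, so they include all definable subsets of $\Xi$. For general $\varphi$, apply this to the inverse images of finitely many small boxes that cover the values of $\varphi$ with probability close to one.

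Let $f=g+h$ be tame and satisfy (G). The nonnegative functions $\psi^\nu\,\Phi_r\circ s^\nu$ converge to $\Phi_r$ in probability, and their means converge. They therefore converge in $L^1$, and the $\Phi_r\circ s^\nu$ are uniformly integrable. Since $\ell_r\le\Phi_r$, (L) follows.

To prove (R), let $x\in\operatorname{dom}F$ with $\|x\|_\infty\le r$, where $r\ge1$. Put $\theta(a)=a/(1+|a|)$, add a variable $t$ to the last stage, and define
$$D=\{(z,t,\xi):|z|\le r,\ h(z,\xi)<\infty,\ \theta(h(z,\xi))\le t\le1\}.$$
This set is definable. It is relatively closed, because $h$ is lsc and, for $|z|\le r$, the condition $h<\infty$ is equivalent to the closed condition $f\le\Phi_r$.

Apply Theorem 4.1 to $(x,\theta(h(x,\cdot)))$. After passing to a subsequence, we obtain definable nonanticipative pairs $(y^\mu,t^\mu)$ that satisfy the constraint $D$ everywhere and converge to it a.s. Thus $\limsup_\mu f(y^\mu,\cdot)\le f(x,\cdot)$ a.s. Since $|f(y^\mu,\cdot)|\le\Phi_r$, Fatou's lemma gives
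$$\limsup_\mu F(y^\mu)\le F(x).$$

Fix $\mu$. By (2), applied to $y^\mu$ and $h(y^\mu,\cdot)$, and by continuity of $g$, we have $f(y^\mu\circ s^\nu,s^\nu)\to f(y^\mu,\cdot)$ in probability. Uniform integrability and (A3) give $E^{P^\nu}f(y^\mu,\cdot)\to F(y^\mu)$. Choose a continuous $c^\mu$, bounded by $r$, with $E|y^\mu-c^\mu|\le1/\mu$. By (2), $E^{P^\nu}|y^\mu-c^\mu|\to E|y^\mu-c^\mu|$. So (R) holds with bound $r$, and Theorem 3.1 gives (b).

Finally, assume (b), and let $A$ be relatively closed and definable. Consider minimizing $-Et$ over a last-stage variable with $0\le t\le1_A(\xi)$, all other variables being fixed at zero. This problem is tame, satisfies (G), and has bounded decisions. Epi-convergence therefore implies that its discretized values $-P^\nu(A)$ converge to $-P(A)$. □

The regularity needed of the data can be located exactly on a classical scale. Let $1\le M_0\le M_1\le\cdots$, with $M_j/j!$ log-convex. The *Denjoy–Carleman class* $\mathcal C(M)$ consists of the functions on $[0,1]^d$ that extend smoothly to a neighborhood on which $|\partial^\alpha a|\le A^{j+1}M_j$ for some constant $A$, all $j$, and all multi-indices $\alpha$ of order $j$. The class is *quasianalytic* exactly when $\sum_jM_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the analytic functions.

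Consider the integrands
$$f(x,\xi)=\begin{cases}f_0(x,\xi)&\text{if }x\in Z\text{ and }f_i(x,\xi)\le0,\ i=1,\dots,m,\\+\infty&\text{otherwise,}\end{cases}\tag{3}$$
where $Z$ is a compact box with some coordinates possibly restricted to integers, and the $f_i$ are polynomials in $x$ with coefficients in $\mathcal C(M)$. Equalities are included as pairs of inequalities.

**Corollary 4.1.** *Let $P$ have a strictly positive density on $\Xi=[0,1]^d$, $d\ge1$. The following are equivalent.*

(a) *$\mathcal C(M)$ is quasianalytic.*

(b) *For every problem (3) and every admissible sequence, $\text{e-lim}\,F^\nu=\bar F$ and $\inf F^\nu\to\inf F$.*

(c) *For every linear program of the form (3) and every admissible sequence, $\inf F^\nu\to\inf F$.*

**Proof.** Rolin et al. [21] proved that the functions of a quasianalytic class $\mathcal C(M)$ are definable in one o-minimal structure. So (a) implies (b), by Theorem 4.2 and Corollary 3.1. Clearly (b) implies (c).

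Suppose that $\sum_jM_j/M_{j+1}<\infty$. For a positive, nonincreasing, summable sequence $(a_j)$, there is a smooth $u\ge0$ with integral one and support in $[0,\sum_ja_j]$ such that $|u^{(j)}|\le2^j/(a_0\cdots a_j)$; see [7, Theorem 1.3.5]. Take $a_0=\eta$ and $a_j=\min\{\eta,M_{j-1}/M_j\}$ for $j\ge1$. As $\eta\to0$, this gives such functions with arbitrarily short supports and with $\sup_j\|u^{(j)}\|_\infty/(2^jM_j)<\infty$.

Enumerate the rationals in $[0,1]$ as $q_1,q_2,\dots$. By translating and multiplying by constants, obtain $u_i\ge0$ supported in an interval of length at most $2^{-i-1}$, with $u_i(q_i)>0$ and $|u_i^{(j)}|\le2^{j-i}M_j$. The sum $a=\sum_iu_i$ satisfies $|a^{(j)}|\le2^jM_j$. It is positive at every $q_i$ and vanishes on a subset of $[0,1]$ of measure at least $1/2$.

Let $\tau$ be a coordinate of $\xi$. Minimize $-Et$ over a last-stage variable $t\in[0,1]$ subject to $a(\tau)t\le0$. The optimal value is $-P(a(\tau)=0)<0$. Rounding each coordinate of $\xi$ down to a multiple of $1/\nu$ gives an admissible sequence with $\psi^\nu=1$, and all its optimal values are zero. So (c) fails. □

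Thus infinitely differentiable coefficients do not guarantee consistency, even for a bounded linear program. Polynomial coefficients do not guarantee it either if $\Xi$ is not definable.

**Example 4.1.** Let $\xi_0$ be uniform on $[0,1]$. Let $\xi_1=(p,q)$ be independent of $\xi_0$, with support $\{0,1,\dots\}\times\{1,2,\dots\}$. Minimize $-Ex_0$ subject to
$$0\le x_0\le1,\qquad x_0\big(100q^4(q\xi_0-p)^2-1\big)\ge0.$$
A positive $x_0$ is allowed exactly when $|\xi_0-p/q|\ge1/(10q^3)$ for all $p$ and $q$. This event has probability at least $1-\sum_q1/(5q^2)>0$, so the optimal value is negative.

Round $\xi_0$ down to a multiple of $1/\nu$, and truncate $p$ and $q$ at $\nu$. These trees are admissible, and $P^\nu(A)\to P(A)$ for every semialgebraic $A$, since its sections at fixed $(p,q)$ are finite unions of intervals and points. Every part of Assumption 4.1 holds except the definability of $\Xi$. However, the node $i/\nu$ has the successor $(i,\nu)$, which forces $x_0=0$. Every discretized optimal value is therefore zero.
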